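\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\rm T}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\bj}{\mathbf j}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cx}{\le_{\rm cx}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mc}{mc}

\title{Optimal Convex Regularization for Joint Sparse Recovery:\\ Exact Thresholds and the Limits of Mixed Norms}
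\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ norms are the standard convex tools for recovering a row-sparse matrix $X$ from measurements $AX$. Experiments indicate that the best $q$ depends on the distribution of the nonzero rows, but they do not say what the best regularizer is or how well it performs. We answer this question over the class of all convex functions of the matrix. For Gaussian $A$, any fixed number $k$ of columns, any fraction $\epsilon$ of nonzero rows, and any row distribution with a density and a finite second moment, we determine the exact optimal sampling ratio. Above it, a penalty that is a sum over rows recovers $X$ exactly. Below it, every convex regularizer makes an error of the order of $\|X\|_F$, whatever the loss and the tuning. The classical $\ell_1/\ell_2$ threshold is optimal if the rows have uniformly distributed directions after a linear change of variables, and it is strictly beaten for every other distribution. For independent entries we compute the limit as $k\to\infty$ by one-dimensional optimal transport. The value $2\epsilon-\epsilon^2$, which has been proposed as the limit of convex optimization, is the true limit only for centered Gaussian entries. For symmetric entries, the maximum of a Euclidean norm and a sorted $\ell_1$ norm is asymptotically optimal, and its threshold can be arbitrarily close to $\epsilon$.
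\end{abstract}

\section{Introduction}

In multi-task learning and in sensing with multiple measurement vectors, one estimates a matrix $X\in\R^{d\times k}$ with few nonzero rows from $Y\approx AX$, where $A\in\R^{m\times d}$ and $m<d$. The usual estimators solve
\begin{equation}\label{eq:pen}
\min_{W\in\R^{d\times k}}\ l(AW)+\lambda F(W)
\end{equation}
for a loss $l$, a parameter $\lambda>0$ and a convex regularizer $F$, or the constrained problem
\begin{equation}\label{eq:con}
\min_{W\in\R^{d\times k}}\ F(W)\quad\text{subject to}\quad AW=Y .
\end{equation}
The most common regularizer is the $\ell_1/\ell_q$ norm $F(W)=\sum_i\|W_i\|_q$, where $W_i$ is the $i$-th row.

Wang, Liu and Ye~\cite{WLY}, extending~\cite{LY}, gave an efficient solver for all $q\ge1$ and used it to compare the members of this family. With a Gaussian $A$, they found that the ranking of the exponents changed when the nonzero entries of $X$ were drawn from a uniform rather than a normal distribution. They suggested that the optimal $q$ is governed by the distribution of $X$, and called for a distribution-specific theory. This paper gives such a theory for the recovery threshold. The best regularizer need not be an $\ell_1/\ell_q$ norm, so we optimize over all convex $F$.

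\subsection{The Recovery Model}

Fix $k\ge1$, $\epsilon\in(0,1)$, and a probability measure $\mu$ on $\R^k$ with a density and a finite second moment. Let $\x$ be $0$ with probability $1-\epsilon$ and have law $\mu$ otherwise. The rows of $X$ are independent copies of $\x$. The matrix $A$ is independent of $X$ and has independent $N(0,1)$ entries. We let $d\to\infty$ with $m/d\to\delta\in(0,1)$.

A \emph{regularizer} is a deterministic, proper, lower semicontinuous convex function $F:\R^{d\times k}\to\R\cup\{+\infty\}$. It may depend on $m,d,\epsilon$ and $\mu$. No separability, symmetry or homogeneity is assumed. We use two notions of success.
\begin{itemize}
\item $F$ \emph{recovers} $X$ if $X$ is the unique solution of \eqref{eq:con} with $Y=AX$.
\item $F$ \emph{$c$-approximates} $X$ if there exists a $Y$ for which the minimum in \eqref{eq:con} is finite and attained, and every solution $W$ satisfies $\|W-X\|_F\le c\sqrt d$.
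\end{itemize}
The second notion also covers \eqref{eq:pen}. If $W$ solves \eqref{eq:pen}, then so does every solution of \eqref{eq:con} with $Y=AW$. Hence, when $F$ does not $c$-approximate $X$, no loss, noise or data-dependent $\lambda$ gives \eqref{eq:pen} a nonempty solution set within distance $c\sqrt d$ of $X$.

\subsection{The Classical Threshold}

The benchmark for this problem is the minimax risk of block soft thresholding~\cite{DJM},
\begin{equation}\label{eq:beta}
\beta_k=\epsilon+\frac1k\min_{\tau\ge0}\Big\{\epsilon\tau^2+(1-\epsilon)\E(\|\g\|_2-\tau)_+^2\Big\},\qquad \g\sim N(0,I_k).
\end{equation}
It tends to $2\epsilon-\epsilon^2$ as $k\to\infty$, whereas a decoder that knows the support needs only $\delta>\epsilon$. Dey and Donoho~\cite{DD} report extensive experiments in which the transition of $\ell_1/\ell_2$ minimization matches $\beta_k$. They describe $2\epsilon-\epsilon^2$ as a fundamental limit of convex optimization, and they pass it with a nonconvex iteration.

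\subsection{Main Contributions}

\begin{enumerate}
\item We find the exact threshold of convex regularization. It is
\[
\delta^*(\mu)=\inf\Big\{\big\|\E(\g-\z)(\g-\z)^\T\big\|:\ \z\in\partial f(L\x)\text{ almost surely}\Big\}.
\]
Here $L$ is a linear map from $\R^k$ onto some $\R^r$, $f$ is a convex function on $\R^r$, $\g\sim N(0,I_r)$ is independent of $\x$, and $\|\cdot\|$ is the operator norm. If $\delta>\delta^*$, a sum of convex row penalties recovers $X$ with high probability (Theorem~\ref{thm:above}). If $\delta<\delta^*$, there is $c>0$ such that the probability of $c$-approximation tends to zero uniformly over all regularizers (Theorem~\ref{thm:below}).

\item We decide when the classical threshold is optimal. For every $k$ and $\mu$ we have $\delta^*\le\beta_k$. Equality holds exactly when some invertible linear image of $\mu$ has a uniformly distributed direction (Theorem~\ref{thm:sphere}). So $\ell_1/\ell_2$ is optimal among all convex functions for standard Gaussian rows, and distributions of that type are the only hardest ones.

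\item For independent, identically distributed entries we show that $\delta^*\to\epsilon+\epsilon(1-\epsilon)\kappa^2$ as $k\to\infty$, where $\kappa$ solves a scalar transport problem (Theorem~\ref{thm:limit}). For standardized entries $\xi$ that satisfy a Lipschitz condition, this is
\[
\lim_{k\to\infty}\delta^*=\epsilon+\epsilon(1-\epsilon)\Big(1-\tfrac12W_2^2\big(\xi,N(0,1)\big)\Big)^2,
\]
with $W_2$ the Wasserstein distance. The limit is $2\epsilon-\epsilon^2$ only for centered Gaussian entries. For symmetric entries an explicit mixed norm attains the limit (Theorem~\ref{thm:norm}). If they are also non-Gaussian with a finite third moment, then no $\ell_1/\ell_q$ norm attains it, however $q$ is tuned (Theorem~\ref{thm:noq}).
\end{enumerate}

\subsection{Related Work}

Thresholds for a Given Regularizer: Average-case recovery by $\ell_1/\ell_2$ was studied in~\cite{ER}. Support recovery thresholds for $q=2$ and $q=\infty$ were obtained in~\cite{OWJ,NW}, and general $q$ was compared empirically in~\cite{VR}. When all $dk$ entries are measured by one unstructured Gaussian map, the threshold is the statistical dimension of a descent cone~\cite{ALMT}. That theorem does not apply when the columns share the matrix $A$. For a shared matrix, Ghane, Malik and Hassibi~\cite{GMH} recently proved a convex Gaussian min--max theorem and computed the risk of the group Lasso. Our Lemma~\ref{lem:gauss} plays a similar role. We prove it directly, with the conditioning technique of~\cite{Bol,BM}. These works evaluate a given regularizer and do not optimize over regularizers.

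Optimal Regularizers: The closest work is that of Celentano and Montanari~\cite{CM}. For $k=1$ they bound from below the error of convex penalized least squares, under a bounded-width condition on the penalty. Celentano~\cite{Cel} used optimal transport to show that symmetric penalties on vectors behave like separable ones, and the last step in our proof of Theorem~\ref{thm:below} is in that spirit. We treat the recovery threshold rather than the risk at a given noise level, but we allow every $k$, impose no condition on $F$, and obtain matching bounds. Optimality for other criteria has been studied through restricted isometry constants~\cite{TGV} and through a variational problem over star bodies~\cite{LOSC}. The sorted $\ell_1$ norm is the SLOPE penalty of~\cite{SLOPE}.

\subsection{Notation}

Vectors are bold, and $\hat\x=\x/\|\x\|_2$. Rows $W_i$ of a matrix are regarded as column vectors. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, $\dist$ refers to $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We write $\E_\mu$ for expectation given $\x\ne0$, and $\overline X=\E X$. The relation $\y\cx\x$ means that $\E\phi(\y)\le\E\phi(\x)$ for every convex $\phi$. The scalars $g,g_0$ are independent standard normal variables, and $\chi_t(s)=\max\{-t,\min\{s,t\}\}$. Scalar functions act on vectors entrywise. We write w.h.p.\ for ``with probability tending to one''. We use freely that w.h.p.\ the $m$ singular values of $A$ lie in $[(1-\sqrt\delta)\sqrt d/2,\,3\sqrt d]$.

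\section{The Optimal Convex Threshold}

\begin{definition}[Admissible Triples]
Let $L\in\R^{r\times k}$ have rank $r\ge1$, let $f$ be a proper lower semicontinuous convex function on $\R^r$, and let $\g\sim N(0,I_r)$ be independent of $\x$. Let $\z$ be a square-integrable random vector on the same probability space. The triple $(L,f,\z)$ is \emph{admissible} if $\z\in\partial f(L\x)$ almost surely. Its \emph{cost} is $\|\E(\g-\z)(\g-\z)^\T\|$. The infimum of the costs of all admissible triples is $\delta^*=\delta^*(\mu)$.
\end{definition}

\subsection{Properties of Admissible Triples}

The number $\delta^*$ is unchanged by invertible linear maps of $\mu$. Replacing $\z$ by $\E[\z\mid\x,\g]$ preserves admissibility and does not increase the cost, so we may take $\z=\z(\x,\g)$. A convex function is differentiable at almost every point of its domain, so $\z=\nabla f(L\x)$ almost surely on $\{\x\ne0\}$. Expanding the cost therefore gives
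\begin{equation}\label{eq:cost}
\text{cost}=\epsilon+\|\E\,\bj\bj^\T\|,\qquad \bj=\g\,1_{\{\x=0\}}-\z .
\end{equation}

\begin{lemma}\label{lem:reduce}
If an admissible triple has cost less than $1$, then $\partial f(0)$ has nonempty interior. If $\delta^*<\delta<1$, there is an admissible triple of cost less than $\delta$ with $L$ invertible and $f$ Lipschitz.
\end{lemma}

\begin{proof}
If $\partial f(0)$ lies in a hyperplane with unit normal $\bv$, then $\langle\bv,\z\rangle$ is a function of $\x$. Hence $\E\langle\bv,\g-\z\rangle^2\ge1$, which proves the first claim.

Take a triple of cost less than $\delta$. For large $R$, the function $f_R(\y)=\sup_{\|\bv\|_2\le R}\{\langle\bv,\y\rangle-f^*(\bv)\}$ is finite and $R$-Lipschitz, and $\z\in\partial f_R(L\x)$ whenever $\|\z\|_2\le R$. When $\|\z\|_2>R$, replace $\z$ by the shortest element of $\partial f_R(L\x)$. The change tends to zero in $L^2$ as $R\to\infty$. So we may assume that $f$ is Lipschitz and that $f(0)=0$.

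Suppose $r<k$, and let $\partial f(0)$ contain the ball of radius $b>0$ about $\z_0$. Complete $L$ to an invertible matrix with rows $L'$. For $\tau>0$ and $t>1$, put
\[
\tilde L\x=(L\x,\tau L'\x),\qquad \tilde f(\y,\y')=\max\big\{f(\y),\ \langle\z_0,\y\rangle+t^2\|\y'\|_2\big\}.
\]
Extend $\g$ to a standard normal vector $(\g,\g')$. On $\{\x=0\}$ take
\[
\tilde\z=\big((1-1/t)\z+\z_0/t,\ \g'1_{\{\|\g'\|_2\le t\}}\big)\in\partial\tilde f(0).
\]
On $\{\x\ne0\}$ take $\tilde\z=\nabla\tilde f(\tilde L\x)$. This gradient is bounded uniformly in $\tau$, and it equals $(\z,0)$ once $\tau t^2\|L'\x\|_2<b\|L\x\|_2$. As $\tau\to0$ and then $t\to\infty$, the vector $\tilde\bj$ in \eqref{eq:cost} tends to $(\bj,0)$ in $L^2$, so the costs converge.
\end{proof}

\subsection{Replacing the Measurement Matrix by Gaussian Rows}

The next lemma turns two feasibility questions about $A$ into statements about $d\times k$ matrices with independent rows. Call a random matrix $G\in\R^{d\times k}$ \emph{standard} if it is independent of $X$ and has independent $N(0,1)$ entries. We enlarge the probability space when needed.

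\begin{lemma}\label{lem:gauss}
For all $R,\gamma>0$ there is an integer $N$, independent of $d$, with the following properties.
\begin{enumerate}
\item[(i)] Let $\mathcal H\subset\{H\in\R^{d\times k}:\|H\|_F\le R\sqrt d\}$ be a closed convex set that is a measurable function of $X$. There are standard matrices $G^1,\dots,G^N$ such that w.h.p.\ the following holds. If $\mathcal H$ contains a solution of $AH=0$, then for some $i$ and some $H\in\mathcal H$,
\[
\langle G^i,H\rangle\ge\sqrt m\,\|H\|_*-\gamma d .
\]
\item[(ii)] Let $\mathcal Z\subset\R^{d\times k}$ be a closed convex set that is a measurable function of $X$. There are standard matrices $G^1,\dots,G^N$, fixed $k\times k$ matrices $M^i\succeq0$ with $\|M^i\|_F\le2R$, and a random $J\in\R^{d\times k}$ such that w.h.p.\ the following holds. We have $\|J\|^2\le(\delta+\gamma)d$, and if $A^\T V\in\mathcal Z$ for some $V$ with $\|V\|_F\le R$, then for some $i$,
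\[
\dist\big((G^i-J)M^i,\mathcal Z\big)\le\gamma\sqrt d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
An empty set may be replaced by $\{0\}$. We run $T$ steps of a gradient method with step size $1/(9d)$. In (i) we use projected gradient descent for $\frac12\|AH\|_F^2$ on $\mathcal H$, started at the point of least norm. In (ii) we use gradient descent for $\frac12\dist^2(A^\T V,\mathcal Z)$, started at $0$. The standard rate~\cite[Theorem~3.1]{BT} applies, and the iterates do not move away from any minimizer. So under the respective hypotheses the outputs satisfy, w.h.p.,
\begin{equation}\label{eq:gd}
\|AH\|_F\le\frac{6Rd}{\sqrt T},\qquad\text{or}\qquad \dist(A^\T V,\mathcal Z)\le\frac{3R\sqrt d}{\sqrt T}\ \text{ and }\ \|V\|_F\le2R .
\end{equation}

Each method accesses $A$ only through matrix--vector products. We add the products with the columns of its output. After orthonormalizing and inserting dummy queries, the run consists of $n\ge k$ rounds, where $n$ depends only on $T$ and $k$. In round $t$ it chooses a unit vector $\bu_t\perp\bu_1,\dots,\bu_{t-1}$ and learns $A^\T\bu_t$. It then chooses a unit vector $\bv_t\perp\bv_1,\dots,\bv_{t-1}$ and learns $A\bv_t$. Put $P_t=[\bu_1,\dots,\bu_t]$, $Q_t=[\bv_1,\dots,\bv_t]$, $P=P_n$ and $Q=Q_n$. With fresh standard normal vectors $\mathbf n_t\in\R^{t-1}$ and $\mathbf n'_t\in\R^t$, define $\Gamma\in\R^{d\times n}$ and $\Gamma'\in\R^{m\times n}$ by
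\[
\Gamma\be_t=(I-Q_{t-1}Q_{t-1}^\T)A^\T\bu_t+Q_{t-1}\mathbf n_t,\qquad
\Gamma'\be_t=(I-P_tP_t^\T)A\bv_t+P_t\mathbf n_t' .
\]
Given the past, the block of $A$ orthogonal to all earlier left and right queries is still standard Gaussian. Hence each new column is a standard normal vector independent of the past. So $\Gamma$ and $\Gamma'$ have independent $N(0,1)$ entries and are independent of $X$.

The number $\bu_t^\T\Gamma'\be_s$ equals $\bu_t^\T A\bv_s$ if $s<t$, and is an entry of $\mathbf n_s'$ otherwise. Likewise $\bv_t^\T\Gamma\be_s$ equals $\bu_s^\T A\bv_t$ if $s\le t$, and is an entry of $\mathbf n_s$ otherwise. Therefore
\begin{equation}\label{eq:model}
A^\T P=\Gamma+Q\Gamma'^{\,\T}P+O_\PP(1),\qquad AQ=\Gamma'+P\Gamma^\T Q+O_\PP(1).
\end{equation}
All singular values of $\Gamma$ are $(1+o_\PP(1))\sqrt d$, and those of $\Gamma'$ are $(1+o_\PP(1))\sqrt m$.

In case (i) we have $H=QQ^\T H$, so \eqref{eq:model} gives $\Gamma'Q^\T H=AH-P\Gamma^\T H+O_\PP(\sqrt d)$. Taking nuclear norms and using \eqref{eq:gd},
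\[
\sqrt m\,\|H\|_*\le\|\Gamma^\T H\|_*+6R\sqrt{k/T}\,d+o_\PP(d).
\]
Moreover $\|\Gamma^\T H\|_*=\langle\Gamma O,H\rangle$ for some $O\in\R^{n\times k}$ with orthonormal columns. Take $T$ large, and round $O$ to a fine finite net $\{O^i\}$ of such matrices. Each $G^i=\Gamma O^i$ is standard, and (i) follows.

In case (ii) we have $V=PP^\T V$. Write $P^\T V=OM$, where $O$ has orthonormal columns and $M\succeq0$. By \eqref{eq:model},
\[
A^\T V=(\Gamma O-J)M+O_\PP(1),\qquad J=-Q\Gamma'^{\,\T}PO,\qquad \|J\|\le\|\Gamma'\| .
\]
Take $T$ large, keep $J$, and round the pair $(O,M)$ to a fine finite net.
\end{proof}

\subsection{Recovery above the Threshold}

\begin{theorem}\label{thm:above}
Let $(L,f,\z)$ be admissible with cost $a<\delta$, where $L$ is invertible and $f$ is Lipschitz. Then $F(W)=\sum_if(LW_i)$ recovers $X$ w.h.p. Such a regularizer exists whenever $\delta>\delta^*$.
\end{theorem}

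\begin{proof}
The last sentence is Lemma~\ref{lem:reduce}. Replacing $X$ by $XL^\T$, assume $L=I$. Let $S$ be the set of nonzero rows of $X$. Let $\partial f(0)$ contain the ball of radius $b$ about $\z_0$. Let $Z^0$ have rows $\nabla f(X_i)$ for $i\in S$ and $\z_0$ for $i\notin S$.

Consider the unit vectors $\h\in\R^d$ with $\|\h_{S^c}\|_1\le b'\sqrt d$. For every $t>0$, the Gaussian width of this set is at most
\[
\sqrt{|S|}+tb'\sqrt d+\sqrt{d\,\E(|g|-t)_+^2}.
\]
By \eqref{eq:cost} we have $\delta>\epsilon$. So for large $t$ and small $b'>0$, this width is w.h.p.\ at most a fixed fraction, less than one, of $\sqrt m$. Gordon's escape theorem~\cite{Gor} states that such a set misses $\ker A$ w.h.p.

Suppose that recovery fails. Then there is $H\neq0$ with $AH=0$ and
\begin{equation}\label{eq:descent}
\langle Z,H\rangle\le0\quad\text{for all }Z\in\partial F(X).
\end{equation}
Use \eqref{eq:descent}, and then the previous paragraph for the largest column of $H$. This gives
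\[
-\langle Z^0,H\rangle\ge b\sum_{i\notin S}\|H_i\|_2\ge bb'\sqrt{d/k}\,\|H\|_F .
\]
Hence a positive multiple of $H$ lies in
\[
\mathcal H=\{H:\ \eqref{eq:descent}\text{ holds},\ \langle Z^0,H\rangle=-d,\ \|H\|_F\le\sqrt{kd}/(bb')\}.
\]
Since $f$ is Lipschitz, there is $c>0$ such that $\|H\|_*\ge d/\|Z^0\|_F\ge c\sqrt d$ on $\mathcal H$.

Let $G=G^i$ and $H\in\mathcal H$ be given by Lemma~\ref{lem:gauss}(i). Let $Z\in\partial F(X)$ have rows $\z(X_\ell,G_\ell)$. By the law of large numbers, $\|G-Z\|^2/d\to a$ in probability for each of the $N$ possible $G$. Thus
\[
\sqrt m\,\|H\|_*-\gamma d\le\langle G,H\rangle\le\langle G-Z,H\rangle\le(\sqrt a+o_\PP(1))\sqrt d\,\|H\|_* .
\]
For $\gamma<c(\sqrt\delta-\sqrt a)$, this has probability tending to zero.
\end{proof}

\subsection{Failure below the Threshold}

We have no formula for a general $F$, so we work with one of its sublevel sets. A convex set that is close to $X$ with constant probability is also close to every random matrix whose rows are independent and dominated by $\x$. We will see that this forces a dual certificate to be an optimal transport plan.

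\begin{lemma}\label{lem:order}
Let $\x$ be an integrable random vector that is not supported on an affine hyperplane. There is $b_0>0$ such that $\E\x+\y\cx\x$ for every centered $\y$ with $\|\y\|_2\le b_0$.
\end{lemma}

\begin{proof}
Assume $\E\x=0$. The convex set $\{\E[w(\x)\x]:0\le w\le1\}$ has support function $\E\langle\bv,\x\rangle_+$, which is positive for $\bv\ne0$. So it contains a ball of some radius $b_0$ about $0$. Let $\phi$ be convex. After subtracting an affine function, $\phi\ge\phi(0)=0$. At a point $\E[w\x]$ of the ball we then have $\phi(\E[w\x])\le\E[w\,\phi(\x)]\le\E\phi(\x)$.
\end{proof}

\begin{lemma}\label{lem:fat}
There is $b>0$, depending only on $\mu,\epsilon,\delta$, with the following property. Let $0<c\le b/12$. Let $\mathcal L\subset\R^{d\times k}$ be deterministic closed convex sets such that $\PP(\dist(X,\mathcal L)\le c\sqrt d)$ is bounded away from zero along a sequence of $d$. Then the following hold along this sequence.
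\begin{enumerate}
\item[(i)] If the rows of $U$ are independent copies of a fixed $\y\cx\x$, then $\E(\dist(U,\mathcal L)-c\sqrt d)_+=o(\sqrt d)$.
\item[(ii)] W.h.p., $\sup_{W\in\mathcal L}\langle A^\T V,W-\overline X\rangle\ge bd\,\|V\|_F$ for all $V$.
\item[(iii)] W.h.p., there are $W^+,W^-\in\mathcal L$ with $AW^\pm=A\overline X$ and $\|W^+-W^-\|_F\ge b\sqrt d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\phi=\dist(\cdot,\mathcal L)$ is convex and $1$-Lipschitz. Suppose first that the rows of $U$ have norm at most $t$. Resampling row $i$ lowers $\phi(U)$ by at most $2t\|D_i\|_2$, where $D\in\partial\phi(U)$. The Efron--Stein inequality then gives $\operatorname{Var}\phi(U)\le4t^2$. In general, setting the rows longer than $t$ to zero changes $\phi(U)$ in mean square by at most $d\,\E\|\y\|_2^21_{\{\|\y\|_2>t\}}$. Hence $\operatorname{Var}\phi(U)=o(d)$. Applied to $U=X$, this and the hypothesis give $\E\phi(X)\le(c+o(1))\sqrt d$. Replacing one row at a time gives $\E\phi(U)\le\E\phi(X)$, and (i) follows.

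(ii) Append an independent Gaussian row $\mathbf a^\T$ to $A$, and call the result $A'$. We prove (ii) for $A'$, which implies it for $A$. Choose $t$ with $2b_1:=\E\,g\chi_t(g)-\sqrt\delta>0$, and define the compact set
\[
\mathcal Y=\Big\{\y\in\R^d:\ \|\y\|_2\le\sqrt d,\quad \dist\big(\overline X+\tfrac{b_0}{t}\,\y\be_\ell^\T,\mathcal L\big)\le2c\sqrt d\ \text{ for }\ell=1,\dots,k\Big\}.
\]
Let $\g\in\R^d$ and $\g'\in\R^{m+1}$ be independent standard normal vectors. By (i) and Lemma~\ref{lem:order}, $\chi_t(\g)\in\mathcal Y$ w.h.p. Gordon's min--max inequality~\cite{Gor,TOH} states that
\[
\PP\Big(\min_{\|\bv\|_2=1}\max_{\y\in\mathcal Y}\bv^\T A'\y<b_1d\Big)\le2\,\PP\Big(\min_{\|\bv\|_2=1}\max_{\y\in\mathcal Y}\big\{\|\y\|_2\langle\g',\bv\rangle+\langle\g,\y\rangle\big\}\le b_1d\Big).
\]
The choice $\y=\chi_t(\g)$ shows that the right side tends to zero. Given $V$, let $\bv$ be the direction of its largest column. Since $\|A'\|\le3\sqrt d$ w.h.p., we obtain
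\[
\sup_{W\in\mathcal L}\langle A'^{\,\T}V,W-\overline X\rangle\ge\Big(\frac{b_0b_1}{t\sqrt k}-6c\Big)d\,\|V\|_F .
\]
So $b=b_0b_1/(2t\sqrt k)$ works.

(iii) By this bound on its support function, the convex set $A'(\mathcal L-\overline X)$ contains the open ball of radius $bd$. Choose $W^\pm\in\mathcal L$ with $A(W^\pm-\overline X)=0$ and $\mathbf a^\T(W^\pm-\overline X)=\pm\frac12bd\,\be_1^\T$. Now use that $\|\mathbf a\|_2\le2\sqrt d$ w.h.p.
\end{proof}

\begin{theorem}\label{thm:below}
If $\delta<\delta^*$, there is $c>0$ such that
\[
\lim_{d\to\infty}\ \sup_F\ \PP(F\text{ $c$-approximates }X)=0,
\]
where the supremum is over all regularizers and $\PP$ may be read as outer probability.
\end{theorem}

\begin{proof}
Assume that the conclusion fails for every $c>0$. We show that $\delta^*\le\delta$. Fix a small $c$. There are $\eta>0$, a sequence of $d$, and regularizers $F$ that $c$-approximate $X$ with probability at least $2\eta$. On that event, let $X^\circ$ be a solution of the corresponding problem \eqref{eq:con}. Constants $C,C_1$ below depend only on $\mu,\epsilon,\delta$, and not on $c$ or $\eta$.

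\emph{Step 1: a deterministic sublevel set.} Put $\tau(X)=\min\{F(W):\|W-X\|_F\le c\sqrt d\}$. This is finite with probability at least $2\eta$. So there is a real $t$ with $\PP(\tau(X)\le t)\ge\eta$ and $\PP(\tau(X)<t)\le\eta$. The set $\mathcal L=\{F\le t\}$ satisfies the hypothesis of Lemma~\ref{lem:fat}. With probability at least $\eta-o(1)$, all of the following hold: $F$ $c$-approximates $X$, we have $F(X^\circ)\ge\tau(X)\ge t$, parts (ii) and (iii) of that lemma apply, $\|A\|\le3\sqrt d$, and $\|X-\overline X\|_F\le C\sqrt d$. In Step 2 we work on this event.

\emph{Step 2: a normalized certificate.} Let $\theta=9c/b\le1$ and $X'=X^\circ+\theta(X^\circ-\overline X)$. We claim that $AX'\notin A\mathcal L$. Suppose that $AW=AX'$ for some $W\in\mathcal L$. The two matrices $(W+\theta W^\pm)/(1+\theta)$ lie in $\mathcal L$ and have the same measurements as $X^\circ$. Since $t\le F(X^\circ)$, both solve \eqref{eq:con}. Their distance is at least $\theta b\sqrt d/4>2c\sqrt d$, which contradicts $c$-approximation.

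Separate $AX'$ from $A\mathcal L$. As $\|X'-X\|_F\le Cc\sqrt d$, we get $V\ne0$ with
\[
\sup_{W\in\mathcal L}\langle A^\T V,W-X\rangle\le\langle A^\T V,X'-X\rangle\le C_1cd\,\|V\|_F .
\]
For small $c$, Lemma~\ref{lem:fat}(ii) now gives $\langle A^\T V,X-\overline X\rangle\ge bd\|V\|_F/2$. After rescaling, $\|V\|_F\le2/b$ and $A^\T V$ belongs to
\[
\mathcal Z=\Big\{Z:\ \langle Z,X-\overline X\rangle=d,\quad \sup_{W\in\mathcal L}\langle Z,W-X\rangle\le2C_1cd/b\Big\}.
\]
This closed convex set depends only on $X$.

\emph{Step 3: passing to one row.} Apply Lemma~\ref{lem:gauss}(ii) with $R=2/b$ and $\gamma=c$, and select the most likely index. Along a subsequence we obtain a fixed $M\succeq0$ with $\|M\|_F\le4/b$, standard matrices $G$, and events $\Omega_d$ of probability at least $\eta/(2N)$ on which
\[
\|J\|^2\le(\delta+c)d,\qquad\|G\|\le2\sqrt d,\qquad\dist(\tilde Z,\mathcal Z)\le c\sqrt d,\quad\text{where }\tilde Z=(G-J)M .
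\]
Let $\g\sim N(0,I_k)$ be independent of $\x$. For a square-integrable scalar function $\phi(\x,\g)$ define
\[
\Lambda_d\phi=\E\Big[\frac1d\sum_i\phi(X_i,G_i)J_i\,\Big|\,\Omega_d\Big].
\quad\text{Then}\quad
\|\Lambda_d\phi\|_2^2\le(\delta+c)\,\E\Big[\frac1d\sum_i\phi(X_i,G_i)^2\,\Big|\,\Omega_d\Big].
\]
The last expectation is at most $(2N/\eta)\E\phi^2$, and it tends to $\E\phi^2$ by the law of large numbers in $L^1$. By the Riesz theorem and weak compactness, there is a square-integrable $\z_c(\x,\g)$ such that, along a further subsequence, $\Lambda_d\phi\to\E\,\phi\,(\g-\z_c)$ for all $\phi$. The limit map has norm at most $\sqrt{\delta+c}$, which means that
\begin{equation}\label{eq:c1}
\E(\g-\z_c)(\g-\z_c)^\T\preceq(\delta+c)I .
\end{equation}
If $\y(\x,\g)\in\R^k$ is square-integrable and $U$ has rows $\y(X_i,G_i)$, it follows that
\[
\E\big[d^{-1}\langle\tilde Z,U\rangle\mid\Omega_d\big]\to\E\langle\z_c,M\y\rangle .
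\]
On $\Omega_d$, compare $\tilde Z$ with its nearest point in $\mathcal Z$, which has Frobenius norm at most $C\sqrt d$. This gives
\begin{align*}
\langle\tilde Z,X-\overline X\rangle&\ge d-c\sqrt d\,\|X-\overline X\|_F,\\
\langle\tilde Z,U-X\rangle&\le Ccd+C\sqrt d\,\dist(U,\mathcal L)+c\sqrt d\,\|U-X\|_F .
\end{align*}
If $\y\cx\x$, then $\E\|\y\|_2^2\le\E\|\x\|_2^2$ and Lemma~\ref{lem:fat}(i) applies. Take conditional expectations and let $d\to\infty$. For every $\y(\x,\g)\cx\x$ we get
\begin{equation}\label{eq:c2}
\E\langle\z_c,M(\x-\E\x)\rangle\ge1-Cc,\qquad\E\langle\z_c,M(\y-\x)\rangle\le Cc .
\end{equation}

\emph{Step 4: optimal transport.} Let $c\to0$ along a sequence for which $M$ converges and $\z_c$ converges weakly to some $\z$. The limits satisfy \eqref{eq:c1} and \eqref{eq:c2} with $c=0$. In particular $M\ne0$. Write $M=OL$, where $O\in\R^{k\times r}$ has orthonormal columns and $L$ has rank $r\ge1$.

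Let $\x'$ have the law of $\x$ and be coupled with $(\x,\g)$ in any way. Then $\y=\E[\x'\mid\x,\g]$ satisfies $\y\cx\x$. So \eqref{eq:c2} gives
\[
\E\langle O^\T\z,L\x'\rangle\le\E\langle O^\T\z,L\x\rangle .
\]
By gluing, every coupling of the laws of $O^\T\z$ and $L\x$ arises from such an $\x'$. Hence $(L\x,O^\T\z)$ maximizes the expected inner product among all couplings of its marginals. The Knott--Smith criterion~\cite[Theorem~2.12]{Vil} states that a square-integrable pair with this property lies almost surely on the graph of $\partial f$, for some lower semicontinuous convex $f$. Thus $(L,f,O^\T\z)$ is admissible, with Gaussian vector $O^\T\g$. Its cost is at most $\delta$ by \eqref{eq:c1}.
\end{proof}

\section{The Threshold for Specific Distributions}

Admissible triples give upper bounds on $\delta^*$. Lower bounds come from perturbations that, on average, increase no convex function to first order.

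\begin{lemma}\label{lem:lower}
Let $B\in\R^{k\times n}$ have rank $k$, let $\tilde\g\sim N(0,I_n)$ be independent of $\x$, and let $\h(\x,\tilde\g)\in\R^n$ be square-integrable. Assume the following.
\begin{enumerate}
\item[(a)] $\E\langle\bv,B\h\rangle\le0$ whenever $\bv$ is square-integrable and $\bv\in\partial\phi(\x)$ almost surely for some lower semicontinuous convex $\phi$.
\item[(b)] $\E\,\h\h^\T$ and $\E\,\h\tilde\g^\T1_{\{\x=0\}}$ are diagonal, with positive entries $\sigma_i^2$ and $c_i$.
\end{enumerate}
Then $\delta^*\ge\epsilon+\min_i(c_i/\sigma_i)^2$.
\end{lemma}

\begin{proof}
Rescale the coordinates of $\h$ and the columns of $B$ so that $\sigma_i=1$. Let $(L,f,\z)$ be admissible with $\z=\z(\x,\g)$. Take the polar decomposition $LB=OM$, in which $O$ has orthonormal rows and $M=O^\T LB\succeq0$. We may realize $\g$ as $O\tilde\g$. Condition (a) applies to $\bv=L^\T\z$. So, with $\bj$ as in \eqref{eq:cost},
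\[
(\min_ic_i)\tr M\le\E\langle\g,LB\h\rangle1_{\{\x=0\}}\le\E\langle\bj,LB\h\rangle\le\|LB\|_*\,\|\E\,\h\bj^\T\|\le\|\E\,\bj\bj^\T\|^{1/2}\tr M .
\]
Since $\tr M>0$, the claim follows from \eqref{eq:cost}.
\end{proof}

\subsection{When the Classical Threshold Is Optimal}

A theorem of Tyler~\cite{Tyl,DT} states that if $\mu$ gives no mass to proper subspaces, then there is an invertible $L$ for which the direction $\boldsymbol\theta=L\x/\|L\x\|_2$ satisfies $\E_\mu\boldsymbol\theta\boldsymbol\theta^\T=I/k$. Call such an $L$ \emph{balancing}. Any $L$ that makes $\boldsymbol\theta$ uniform on the sphere is balancing.

\begin{theorem}\label{thm:sphere}
Let $L$ be balancing. Then $\sum_i\|LW_i\|_2$ recovers $X$ w.h.p.\ when $\delta>\beta_k$. If $\boldsymbol\theta$ is uniform on the sphere, then $\delta^*=\beta_k$. Otherwise $\delta^*<\beta_k$.
\end{theorem}

\begin{proof}
Assume $L=I$, so that $\boldsymbol\theta=\hat\x$. The minimizer $\tau>0$ in \eqref{eq:beta} satisfies
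\begin{equation}\label{eq:tau}
\epsilon\tau=(1-\epsilon)\E(\|\g\|_2-\tau)_+ .
\end{equation}
Take $f=\tau\|\cdot\|_2$, and $\z=\min\{\|\g\|_2,\tau\}\hat\g$ on $\{\x=0\}$. Then $\bj=-\tau\boldsymbol\theta$ on $\{\x\ne0\}$ and $\bj=(\|\g\|_2-\tau)_+\hat\g$ on $\{\x=0\}$. Thus $\E\,\bj\bj^\T=(\beta_k-\epsilon)I$. The cost is $\beta_k$, and Theorem~\ref{thm:above} gives the first claim.

Suppose that $\boldsymbol\theta$ is uniform. We apply Lemma~\ref{lem:lower} with $B=I$ and $\h=\bj$. By \eqref{eq:tau}, both matrices in (b) equal $(\beta_k-\epsilon)I$. To check (a), let $p$ be the support function of $\partial\phi(0)$. Monotonicity of $\partial\phi$ gives $\langle\bv,\boldsymbol\theta\rangle\ge p(\boldsymbol\theta)$ on $\{\x\ne0\}$. In particular $p$ is integrable on the sphere. On $\{\x=0\}$ we have $\langle\bv,\hat\g\rangle\le p(\hat\g)$. By \eqref{eq:tau},
\[
\E\langle\bv,\h\rangle\le-\epsilon\tau\,\E_\mu p(\boldsymbol\theta)+\epsilon\tau\,\E p(\hat\g)=0 .
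\]
Hence $\delta^*\ge\beta_k$.

Suppose that $\boldsymbol\theta$ is not uniform. Choose a smooth function $\varphi$ on the sphere with $\E_\mu\varphi(\boldsymbol\theta)<\E\varphi(\hat\g)$, and extend it to be positively homogeneous of degree one. For small $t$, the function $N_t=\|\cdot\|_2+t\varphi$ is nonnegative and convex. Indeed, on the unit sphere its Hessian vanishes radially and is close to the identity tangentially. For a symmetric matrix $S$, consider the triple with linear map $I+tS$, function $\tau N_t$, and
\[
\z=\min\{\|\g\|_2,\tau\}\,\nabla N_t(\g)\in\tau\,\partial N_t(0)\qquad\text{on }\{\x=0\}.
\]
Its matrix $\Sigma(t)=\E\,\bj\bj^\T$ is differentiable at $t=0$. We have $\Sigma'(0)=D+\epsilon\tau^2\mathcal T(S)$, where $D$ does not depend on $S$ and
\[
\mathcal T(S)=\E_\mu\big[S\boldsymbol\theta\boldsymbol\theta^\T+\boldsymbol\theta\boldsymbol\theta^\T S-2(\boldsymbol\theta^\T S\boldsymbol\theta)\,\boldsymbol\theta\boldsymbol\theta^\T\big].
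\]
Euler's identity $\langle\nabla\varphi(\boldsymbol\theta),\boldsymbol\theta\rangle=\varphi(\boldsymbol\theta)$ and \eqref{eq:tau} give
\begin{equation}\label{eq:first}
\tr D=2\epsilon\tau^2\big(\E_\mu\varphi(\boldsymbol\theta)-\E\varphi(\hat\g)\big),
\end{equation}
which is negative. The matrix $\mathcal T(S)$ has trace zero, and
\[
\langle S,\mathcal T(S)\rangle=2\,\E_\mu\big[\|S\boldsymbol\theta\|_2^2-(\boldsymbol\theta^\T S\boldsymbol\theta)^2\big].
\]
This vanishes only if $\boldsymbol\theta$ is almost surely an eigenvector of $S$, that is, only if $S$ is a multiple of $I$. So $\mathcal T$ is a bijection on symmetric matrices of trace zero. We may therefore choose $S$ with $\Sigma'(0)=(\tr D/k)I$. The cost is then less than $\beta_k$ for small $t>0$.
\end{proof}

\subsection{Rows with Independent Entries}

Let $\xi$ be a real random variable with a density, mean $0$ and variance $1$, and let $\nu\in\R$. In this subsection $\mu=\mu_k$ is the law of $(\nu+\xi_1,\dots,\nu+\xi_k)$, where the $\xi_i$ are independent copies of $\xi$.

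For a square-integrable real variable $\zeta$, let $\mc(\zeta)$ be the maximum of $\E\zeta\xi$ over all couplings. This quantity is $1$-Lipschitz in $W_2$ and is unchanged when a constant is added to $\zeta$. We apply $\mc$ and $W_2$ to a vector through the empirical law of its entries. Let $T$ be the nondecreasing function for which $T(g)$ has the law of $\xi$, and put
\[
\rho=\mc(g)=\E\,gT(g)=1-\tfrac12W_2^2(\xi,g).
\]

\begin{definition}[The Constant $\kappa$]
Let $\mathcal C=\{h:h(g)\cx\xi\}$, a closed convex subset of the unit ball of $L^2$. For a square-integrable random variable $e$, put
\[
\Psi(e,g)=\frac{\E\,eg}{\sqrt{1-\epsilon+\epsilon\,\E e^2}} .
\]
If $\nu=0$, let $\kappa=\sup_{h\in\mathcal C}\Psi(h(g),g)$. If $\nu\ne0$, let
\[
\kappa=\sup_{\omega,h}\ \min\big\{\Psi(\omega(g_0),g_0),\ \Psi(\omega(g_0)h(g_0,g),g)\big\},
\]
where $\omega\ge0$ is square-integrable, $\E\omega(g_0)=1$, and $h(s,\cdot)\in\mathcal C$ for every $s$.
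\end{definition}

The choices $h=T$ and $\omega=2\cdot1_{(0,\infty)}$ show that $\kappa>0$. The Cauchy--Schwarz inequality shows that $\kappa<\infty$. We need a dual description of $\kappa$.

\begin{lemma}\label{lem:dual}
There are $\theta\in[0,1]$, numbers $u_0,u_1\ge0$, and square-integrable functions $\psi_0(g_0)$ and $\psi(g_0,g)$ such that
\begin{equation}\label{eq:balls}
\max\big\{\epsilon u_0^2+(1-\epsilon)\E(g_0-\psi_0)^2,\ \ \epsilon u_1^2+(1-\epsilon)\E(g-\psi)^2\big\}\le\epsilon(1-\epsilon)\kappa^2
\end{equation}
and, for almost every $s$,
\begin{equation}\label{eq:point}
\theta\psi_0(s)+(1-\theta)\mc(\psi(s,g))\le u:=\theta u_0+(1-\theta)u_1 .
\end{equation}
If $\nu=0$, we may take $\theta=0$ and $\psi=\psi(g)$.
\end{lemma}

\begin{proof}
Let $\nu\ne0$. The pairs $(\omega,e)=(\omega,\omega h)$ in the definition of $\kappa$ form a convex set. On this set the concave functions
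\[
\Phi_0=\E\,\omega g_0-\kappa\sqrt{1-\epsilon+\epsilon\E\omega^2},\qquad\Phi_1=\E\,eg-\kappa\sqrt{1-\epsilon+\epsilon\E e^2}
\]
are never both positive. The minimax theorem~\cite{Sion} gives $\theta\in[0,1]$ with $\theta\Phi_0+(1-\theta)\Phi_1\le0$ throughout. Next,
\[
\kappa\sqrt{1-\epsilon+\epsilon\E e^2}=\max\big\{u_1+\E\,je:\ u_1\ge0,\ \epsilon u_1^2+(1-\epsilon)\E j^2\le\epsilon(1-\epsilon)\kappa^2\big\},
\]
and likewise for $\omega$. The maximum is over a weakly compact convex set. Apply the minimax theorem again, and write $j=g-\psi$ and $j_0=g_0-\psi_0$. We obtain \eqref{eq:balls} and
\[
\E\big[\omega(g_0)\{\theta\psi_0+(1-\theta)\psi h\}\big]\le u\quad\text{for all }(\omega,h).
\]
Let $h=h(g)$ range over a countable dense subset of $\mathcal C$, and let $\omega$ be arbitrary. Then $\theta\psi_0(s)+(1-\theta)\sup_{h\in\mathcal C}\E\psi(s,g)h(g)\le u$ for almost every $s$. This implies \eqref{eq:point}, because $\E[\xi\mid g]\in\mathcal C$ for every coupling of $\xi$ and $g$. If $\nu=0$, apply the second minimax step to $\Phi_1\le0$ on $\mathcal C$, and put $u_0=0$ and $\psi_0(s)=s$.
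\end{proof}

\begin{theorem}\label{thm:limit}
Let $\delta_\infty=\epsilon+\epsilon(1-\epsilon)\kappa^2$. Then $\delta^*(\mu_k)\ge\delta_\infty$ for every $k$, and $\delta^*(\mu_k)\to\delta_\infty$ as $k\to\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\nu\ne0$, and take $(\omega,h)$ for which both values of $\Psi$ are positive. We use Lemma~\ref{lem:lower} with $B=[\nu\one,I_k]$, $\tilde\g=(g_0,g_1,\dots,g_k)$ and
\[
\h=\begin{cases}-\frac{1-\epsilon}{\epsilon}\,(1,\xi_1,\dots,\xi_k),&\x\ne0,\\[2pt]
\omega(g_0)\,\big(1,h(g_0,g_1),\dots,h(g_0,g_k)\big),&\x=0.\end{cases}
\]
To check (a), normalize $\phi(0)=0$. On $\{\x\ne0\}$ we have $B\h=-\frac{1-\epsilon}\epsilon\x$ and $\langle\bv,\x\rangle\ge\phi(\x)$. On $\{\x=0\}$ we have $B\h=\omega(g_0)\y$ with $y_i=\nu+h(g_0,g_i)$, and $\langle\bv,\y\rangle\le\phi(\y)$. Given $g_0$, the $y_i$ are independent and each is dominated by $\nu+\xi$ in the convex order. So $\E[\phi(\y)\mid g_0]\le\E_\mu\phi(\x)<\infty$, and (a) follows.

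The matrices in (b) are diagonal because $\xi$ and every $h(s,g)$ are centered. Their entries satisfy
\[
\frac{c_0^2}{\sigma_0^2}=\epsilon(1-\epsilon)\Psi(\omega,g_0)^2,\qquad\frac{c_i^2}{\sigma_i^2}=\epsilon(1-\epsilon)\Psi(\omega h,g)^2\quad(i\ge1).
\]
Hence $\delta^*\ge\delta_\infty$. If $\nu=0$, delete coordinate $0$ and take $\omega=1$ and $h=h(g)$.

\emph{Upper bound.} Take the objects of Lemma~\ref{lem:dual}, and fix $\gamma,R>0$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Put $a=\langle\one,\x\rangle/(k\nu)$ and
\[
L\x=\big(\theta a,\ (1-\theta)\Pi\x/k\big)\in\R\times\one^\perp .
\]
If $\theta=0$ or $\theta=1$, omit the vanishing block everywhere. Then $L$ is onto. Let $K$ be the set of $(w_0,\bw)\in\R\times\one^\perp$ with
\[
|w_0|\le R,\qquad\|\bw\|_2\le R\sqrt k,\qquad\theta w_0+(1-\theta)\mc(\bw)\le u+\gamma/2 .
\]
This set contains $0$. Let $f_2$ be its support function, and put
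\[
f=\max\{f_1,f_2\},\qquad f_1(y_0,\y)=(u_0+\gamma)y_0+(u_1+\gamma)\sqrt k\,\|\y\|_2 .
\]
Under $\mu_k$, we have $a\to1$ and $W_2(\Pi\x,\xi)\to0$ in probability as $k\to\infty$. Hence $f_1(L\x)\to u+\gamma$, while
\[
f_2(L\x)\le u+\gamma/2+R|a-1|+R\,W_2(\Pi\x,\xi).
\]
So $\nabla f(L\x)=\nabla f_1(L\x)$ with probability tending to one. Otherwise the two blocks of the gradient are bounded by $R$ and $R\sqrt k$. The mean squares per dimension of the two blocks therefore tend to $(u_0+\gamma)^2$ and $(u_1+\gamma)^2$.

Use the Gaussian vector $(g_0,\Pi\g)$, where $\g\sim N(0,I_k)$. On $\{\x=0\}$ let $\z=(\psi_0(g_0),\Pi\psi(g_0,\g))$ if this vector lies in $K$, and let $\z=0$ otherwise. Then $\z\in K\subset\partial f(0)$. By \eqref{eq:point} and the law of large numbers given $g_0$, the probability of the second case tends to zero as $k\to\infty$ and then $R\to\infty$. So does its contribution to the mean squares per dimension, since $g_0^2$ and $\|\g\|_2^2/k$ are uniformly integrable.

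The construction commutes with permutations of the $k$ coordinates. Hence $\E\,\bj\bj^\T$ is block diagonal, and each block is a multiple of the identity. By \eqref{eq:balls}, both multiples have upper limit at most $\epsilon(1-\epsilon)\kappa^2$ as $k\to\infty$, $R\to\infty$ and $\gamma\to0$, in that order. Now apply \eqref{eq:cost}.
\end{proof}

\begin{corollary}\label{cor:kappa}
The constant $\kappa$ has the following properties.
\begin{enumerate}
\item[(i)] For every $\nu$, $\kappa^2\le\rho^2/(1-\epsilon+\epsilon\rho^2)\le1$.
\item[(ii)] If $\nu=0$, then $\kappa\ge\rho$, with equality when $T$ is $1/(\epsilon\rho)$-Lipschitz.
\item[(iii)] $\delta_\infty=2\epsilon-\epsilon^2$ if and only if $\nu=0$ and $\xi$ is Gaussian.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $e=h$ or $e=\omega h$, the number $t=\E\,eg$ satisfies $t\le\rho$ and $t^2\le\E e^2$. The function $t/\sqrt{1-\epsilon+\epsilon t^2}$ is increasing.

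(ii) The choice $h=T$ gives $\kappa\ge\rho$. Under the Lipschitz condition, $\psi(s)=s-\epsilon\rho T(s)$ is nondecreasing, so $\mc(\psi(g))=\E\,\psi T=(1-\epsilon)\rho$. Any $h(g)\cx\xi$ is a conditional expectation of a copy of $\xi$~\cite{Str}, which gives $\E\,\psi h\le\mc(\psi(g))$. Thus, for $h\in\mathcal C$,
\[
\E\,gh=\E\,\psi h+\epsilon\rho\,\E\,Th\le\rho\big(1-\epsilon+\epsilon\sqrt{\E h^2}\big)\le\rho\sqrt{1-\epsilon+\epsilon\E h^2}.
\]

(iii) We have $\rho=1$ exactly when $\xi$ is Gaussian. By (i) and (ii), it remains to exclude $\kappa=1$ when $\nu\ne0$. Suppose it holds, and take a maximizing sequence. Put $\sigma=\E[\omega^2h^2\mid g_0]^{1/2}\le\omega$. Then $\E\sigma\le1$ and
\[
\Psi(\omega h,g)\le\frac{\E\sigma}{\sqrt{1-\epsilon+\epsilon(\E\sigma)^2+\epsilon\operatorname{Var}\sigma}} .
\]
This forces $\E\sigma\to1$ and $\operatorname{Var}\sigma\to0$, and so $\E|\omega-1|\to0$. For every $t>0$,
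\[
\E\,\omega g_0=\E(\omega-1)g_0\le t\,\E|\omega-1|+\big(\E g_0^21_{\{|g_0|>t\}}\big)^{1/2}(\E\omega^2)^{1/2}.
\]
Hence $\limsup\Psi(\omega,g_0)\le0$, a contradiction.
\end{proof}

\subsection{An Explicit Optimal Mixed Norm}

Now let $\nu=0$ and let $\xi$ be symmetric. There are $u\ge0$ and an odd nondecreasing function $\psi$ with
\begin{equation}\label{eq:pair}
\E\,\psi(g)T(g)\le u,\qquad\epsilon u^2+(1-\epsilon)\E(g-\psi(g))^2\le\epsilon(1-\epsilon)\kappa^2 .
\end{equation}
Indeed, the conditions of Lemma~\ref{lem:dual} are convex in $\psi$ and invariant under $\psi(s)\mapsto-\psi(-s)$, so $\psi$ may be taken odd. Its nondecreasing rearrangement has the same law and is at least as close to $g$. If $T$ is $1/(\epsilon\rho)$-Lipschitz, we can simply take
\[
\psi(s)=s-\epsilon\rho\,T(s),\qquad u=(1-\epsilon)\rho .
\]
Let $\Phi$ be the standard normal distribution function, and let $|x|_{(1)}\ge\dots\ge|x|_{(k)}$ be the sorted absolute entries of $\x$. For $\gamma>0$ define the norm
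\begin{equation}\label{eq:norm}
N(\x)=\max\Big\{(u+\gamma)\sqrt k\,\|\x\|_2,\ \sum_{i=1}^kw_i|x|_{(i)}\Big\},\qquad w_i=\psi\Big(\Phi^{-1}\big(1-\tfrac{i}{2k}\big)\Big).
\end{equation}
Near a typical nonzero row, $N$ is Euclidean and has a short gradient. The sorted term enlarges the dual ball in the directions of Gaussian vectors, which is what certifies the zero rows.

\begin{theorem}\label{thm:norm}
Let $\nu=0$, let $\xi$ be symmetric, and let $\delta>\delta_\infty$. For every small $\gamma>0$ and all large $k$, the mixed norm $\sum_iN(W_i)$ recovers $X$ w.h.p.
\end{theorem}

\begin{proof}
The empirical law of $\bw$ converges in $W_2$ to the law of $|\psi(g)|$. So under $\mu_k$,
\[
\frac1k\sum_iw_i|x|_{(i)}\to\E\,\psi(g)T(g)\le u\quad\text{in probability}.
\]
Hence the first term of \eqref{eq:norm} is strictly larger with probability tending to one. All gradients of $N$ have norm $O(\sqrt k)$, so $\frac1k\E_\mu\|\nabla N(\x)\|_2^2\to(u+\gamma)^2$.

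On $\{\x=0\}$, let $\z$ be the signed permutation of $\bw$ that has the signs and the ordering of absolute values of $\g$. Then $\z\in\partial N(0)$ and $\frac1k\E\|\z-\psi(\g)\|_2^2\to0$. With $L=I$, the matrix $\E\,\bj\bj^\T$ commutes with all signed permutations, so it is a multiple of $I$. The cost therefore tends to
\[
\epsilon+\epsilon(u+\gamma)^2+(1-\epsilon)\E(g-\psi(g))^2 .
\]
By \eqref{eq:pair} this is less than $\delta$ for small $\gamma$. Apply Theorem~\ref{thm:above}.
\end{proof}

\section{Comparison with the $\ell_1/\ell_q$ Family}

In this section $\mu$ is invariant under permutations and sign changes of the coordinates.

\subsection{Thresholds under Different Values of $q$}

For $q\in[1,\infty]$, let $\mathcal B_{\bar q}$ be the unit ball of the dual norm, and put
\[
\beta_{k,q}=\epsilon+\frac1k\min_{\tau\ge0}\Big\{\epsilon\tau^2\,\E_\mu\big\|\nabla\|\x\|_q\big\|_2^2+(1-\epsilon)\,\E\dist^2(\g,\tau\mathcal B_{\bar q})\Big\}.
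\]
Thus $\beta_{k,2}=\beta_k$. The distance in this formula is the length of the $\ell_q$-regularized Euclidean projection of $\g$, which the algorithm of~\cite{WLY} computes. The formula is the descent-cone recipe of~\cite{ALMT}. We check that, under our symmetry assumption, it remains exact for a shared matrix $A$.

\begin{lemma}\label{lem:lq}
The $\ell_1/\ell_q$ norm recovers $X$ w.h.p.\ if $\delta>\beta_{k,q}$, and fails to do so w.h.p.\ if $\delta<\beta_{k,q}$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_{k,q}$, and let $\tau>0$ be the minimizer. Let $\z$ be the projection of $\g$ onto $\tau\partial\|\x\|_q$, and put $\h=\g-\z$. Stationarity in $\tau$ gives $\E\langle\h,\z\rangle=0$. By symmetry, $\E\,\h\h^\T=\E\,\g\h^\T=\beta I$. So Theorem~\ref{thm:above} gives the first claim.

Let $\delta<\beta$. If $X$ is recovered, then $A^\T V\in\mathcal Z=\partial F(X)$ for some $V$. W.h.p.\ every element of $\mathcal Z$ has Frobenius norm between $\sqrt{\epsilon d/(2k)}$ and $\sqrt{kd}$, so $\|V\|_F$ is bounded. Lemma~\ref{lem:gauss}(ii) gives $Z\in\mathcal Z$ within $\gamma\sqrt d$ of $(G-J)M$. For small $\gamma$ this forces $\tr M\ge c$, with $c>0$ independent of $\gamma$. Let $H$ have rows $\h(X_i,G_i)$. The projection inequality gives $\langle Z,H\rangle\le\tau^{-1}\sum_i\langle\z(X_i,G_i),H_i\rangle=o_\PP(d)$. On the other hand,
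\[
d^{-1}\langle Z,H\rangle\ge\big(\beta-\sqrt{(\delta+\gamma)\beta}\,\big)\tr M-\gamma\sqrt{k\beta}-o_\PP(1).
\]
These two bounds are incompatible for small $\gamma$.
\end{proof}

For Gaussian rows, Theorem~\ref{thm:sphere} shows that no exponent beats $q=2$. For other distributions, an entropy tells us in which direction to move. For a unit vector $\boldsymbol\theta$, let $\mathsf H(\boldsymbol\theta)=-\sum_i\theta_i^2\log\theta_i^2$.

\begin{corollary}
If $\E_\mu\mathsf H(\hat\x)>\E\mathsf H(\hat\g)$, then $\beta_{k,q}<\beta_k$ for all $q>2$ sufficiently close to $2$. If $\E_\mu\mathsf H(\hat\x)<\E\mathsf H(\hat\g)$, the same holds for $q<2$.
\end{corollary}

\begin{proof}
Repeat the calculation of \eqref{eq:first} with $S=0$ and $N_t=\|\cdot\|_{2+t}$. On the sphere, $\nabla N_t$ has a uniformly bounded derivative in $t$ near $0$, and $\partial_tN_t|_{t=0}=-\mathsf H/4$. With $\tau$ from \eqref{eq:tau},
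\[
\beta_{k,2+t}\le\epsilon+\frac{\tr\Sigma(t)}k=\beta_k-\frac{\epsilon\tau^2}{2k}\big(\E_\mu\mathsf H(\hat\x)-\E\mathsf H(\hat\g)\big)\,t+o(t).\qedhere
\]
\end{proof}

\subsection{No Value of $q$ Reaches the Optimal Threshold}

\begin{theorem}\label{thm:noq}
Let $\mu=\mu_k$ with $\nu=0$, where $\xi$ is symmetric and non-Gaussian and $\E|\xi|^3<\infty$. Then
\[
\liminf_{k\to\infty}\ \inf_{1\le q\le\infty}\beta_{k,q}>\delta_\infty .
\]
\end{theorem}

\begin{proof}
For the optimal $\tau$, put
\[
\bv=\tau\nabla\|\x\|_q,\qquad u=\tfrac1k\E_\mu\langle\bv,\x\rangle=\tfrac\tau k\E_\mu\|\x\|_q,\qquad s^2=\tfrac1k\E\dist^2(\g,\tau\mathcal B_{\bar q}).
\]
Then
\begin{equation}\label{eq:split}
\beta_{k,q}=\epsilon+\epsilon u^2+(1-\epsilon)s^2+\tfrac\epsilon k\,\E_\mu\|\bv-u\x\|_2^2 .
\end{equation}
Split $\g$ into its projection onto $\tau\mathcal B_{\bar q}$ and the remainder. For every square-integrable $h$ this gives
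\begin{equation}\label{eq:test}
\E\,gh(g)\le\tfrac\tau k\,\E\|h(\g)\|_q+s\sqrt{\E h^2}.
\end{equation}
For $h\in\mathcal C$ the first term on the right is at most $u$. The Cauchy--Schwarz inequality then gives $\epsilon u^2+(1-\epsilon)s^2\ge\epsilon(1-\epsilon)\kappa^2$. In particular $\beta_{k,q}\ge\delta_\infty$.

Suppose that $\beta_{k,q}\to\delta_\infty$ along a sequence $k\to\infty$ with $q=q_k$. By \eqref{eq:split}, $\frac1k\E_\mu\|\bv-u\x\|_2^2\to0$. Also $u$ stays away from zero. Otherwise we could apply \eqref{eq:test} to a small multiple of $\chi_t$, which lies in $\mathcal C$ by Lemma~\ref{lem:order}, and let $t\to\infty$. This would give $\limsup s\ge1$ and $\delta_\infty\ge1$, whereas $\delta_\infty\le2\epsilon-\epsilon^2<1$.

Fix two disjoint compact intervals in $(0,\infty)$, each containing $|\xi|$ with positive probability. With probability tending to one, there are indices $i,i'$ such that $|x_i|$ lies in the first interval, $|x_{i'}|$ lies in the second, and both $v_i/(ux_i)$ and $v_{i'}/(ux_{i'})$ are $1+o(1)$. This excludes $q=\infty$, for which $\bv$ has only one nonzero entry. For finite $q$ it gives $|x_i/x_{i'}|^{q-2}=1+o(1)$. Hence $q_k\to2$.

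The normalized norms $k^{-1/q}\|\cdot\|_q$ increase with $q$. By the moment assumption and the law of large numbers, $k^{-1/q}\E_\mu\|\x\|_q$ and $k^{-1/q}\E\|\g\|_q$ therefore both tend to $1$. Now \eqref{eq:test} with $h(g)=g$ gives $u+s\ge1-o(1)$. Since $\epsilon u^2+(1-\epsilon)s^2\ge\epsilon(1-\epsilon)(u+s)^2$, we get $\kappa\ge1$. This contradicts Corollary~\ref{cor:kappa}.
\end{proof}

\subsection{Examples}

Table~\ref{tab:ex} evaluates the formulas at $\epsilon=1/4$, the sparsity used in the simulation of~\cite{WLY}. For uniform entries, $T(s)=\sqrt{12}\,(\Phi(s)-\frac12)$ and $\rho^2=3/\pi$. The Lipschitz condition holds for $\epsilon\le\pi/(3\sqrt2)$, and then
\[
\delta_\infty=\epsilon+\tfrac3\pi\,\epsilon(1-\epsilon).
\]
For $\xi$ proportional to $g^{2n+1}$ we have $\rho^2=((2n+1)!!)^2/(4n+1)!!$, which tends to zero as $n\to\infty$. So the threshold of the mixed norm \eqref{eq:norm} can be arbitrarily close to the oracle value $\epsilon$.

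\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Nonzero entries & $\rho^2$ & $\ell_1/\ell_2$ & Best convex regularizer\\
\hline\hline
Standard normal & $1$ & $0.4375$ & $0.4375$\\ \hline
Uniform on $[-1,1]$ & $3/\pi$ & $0.4375$ & $0.4290\ldots$\\ \hline
$g^3$ & $3/5$ & $0.4375$ & between $0.3625$ and $0.375$\\ \hline
$g^5$ & $5/21$ & $0.4375$ & between $0.294$ and $0.306$\\ \hline
\end{tabular}
\caption{Thresholds for $m/d$ as $k\to\infty$ with $\epsilon=1/4$, from Theorem~\ref{thm:limit}, Corollary~\ref{cor:kappa} and Lemma~\ref{lem:lq}. The oracle value is $0.25$.}
\label{tab:ex}
\end{table}

\section{Conclusion}

We have determined, as a function of the row distribution, the sampling ratio at which convex regularization begins to recover a jointly sparse matrix. Penalties that couple different rows do not lower this ratio, but the choice of row penalty does. The classical threshold is optimal only when the row directions are uniform up to a linear map. For independent symmetric entries and large $k$, the possible gain is governed by the transport distance to the Gaussian law, and a norm that can be evaluated by sorting achieves it.

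The results assume that $A$ is Gaussian, that the regularizer does not depend on $A$, and that $d\to\infty$ before $k\to\infty$. Two questions remain open here. One is whether penalties that couple the rows help when $k$ is proportional to $d$. The other is to find the smallest risk of \eqref{eq:pen} at a fixed noise level.

\end{document}
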